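# Identifying a Graph from its Minimum p-Seminorm Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a weighted graph can be seen from a few labelled vertices under minimum $p$-seminorm interpolation. In electrical terms, which $p$-resistive networks are indistinguishable at their terminals? When $p=2$, three terminals expose just three numbers. We show that for every irrational $p>1$ they expose the whole network, up to two elementary reductions: black-boxing a two-terminal unit, and merging vertices whose potentials always agree. Nothing is assumed about the weights, and measurements on an arbitrarily small open set suffice. For a fully reduced network, the prediction at a single unlabelled vertex already determines the entire unlabelled component containing it, with weights up to scale. Irrationality cannot be weakened to $p\neq2$, since the classification is false at $p=3/2$. For networks of bounded size, however, only finitely many exponents are exceptional.

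## 1 Introduction

We study the problem of identifying a graph from the way it interpolates labels. A weighted graph is hidden in a box, and only a few *terminal* vertices are accessible. An observer assigns real labels to the terminals. The box extends them to the labelling of least $p$-seminorm and reports the *power* of that labelling, or perhaps its value at one hidden vertex. The observer may repeat the experiment, and would like to learn what is in the box.

Herbster and Lever [6] analysed minimum $p$-seminorm interpolation by means of a theory of $p$-resistive networks. They proved series and parallel laws, and a Thevenin theorem by which any unit with two terminals may be replaced by one edge. Each of these laws hides something from the observer. Our question is whether the list is *complete*. For $p=2$ it is far from complete, as every hidden vertex can be eliminated by a star–mesh transformation.

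We demonstrate that for irrational $p$ just one law is missing: two vertices which always have the same potential may be merged. Every network thus has a unique normal form, which can be arbitrarily large even with three terminals, and the observer can determine it. This holds for every choice of weights. In particular it covers unweighted graphs, symmetric graphs and graphs designed to imitate one another. For normal forms with at most $m$ edges, $2m+1$ measurements are enough.

The answer depends on the arithmetic of $p$. Our proof applies a transcendence theorem of Ax to the $p$-resistive Ohm's law. At $p=3/2$ we construct distinct normal forms on twelve vertices whose powers agree on an open set.

## 2 Background and preliminaries

Throughout, $p\in(1,\infty)$. A *network* $\mathcal G$ is a finite connected simple graph $(V,E)$ with weights $A_e>0$ and a set $T\subseteq V$ of at least two *terminals*. The other vertices are *interior*. An *isomorphism* of networks fixes each terminal and preserves weights. We orient each edge $e$ from one endpoint $e^+$ to the other $e^-$, and write $\nabla_e u:=u_{e^+}-u_{e^-}$.

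The *power* at terminal potentials $t\in\mathbb R^T$ is

$$P_{\mathcal G}(t):=\min\Big\{\sum_{e\in E}A_e|\nabla_e u|^p:\ u\in\mathbb R^V,\ u|_T=t\Big\}.$$

The minimiser $w(t)$ is the minimum $p$-seminorm interpolant. It is unique and continuous in $t$, and

$$w(\lambda t+c\mathbf 1)=\lambda w(t)+c\mathbf 1\qquad(\lambda,c\in\mathbb R).\tag{1}$$

The *current* of a labelling $u$ on an edge $e$ is $A_e|\nabla_eu|^{p-1}\operatorname{sgn}(\nabla_eu)$, and $I(t)\in\mathbb R^E$ denotes the current of $w(t)$. A *flow* is a vector in $\mathbb R^E$ with zero net outflow at every interior vertex. By convexity, an extension of $t$ equals $w(t)$ exactly when its current is a flow. This is Kirchhoff's law.

Distinct vertices $v,v'$ are *twins* if $w_v(t)=w_{v'}(t)$ for all $t$. For example, the centres of two stars on $T$ with proportional weights are twins.

**Definition 1** *A* reduction *is one of the following steps. After either step, loops are deleted and parallel edges are combined by adding their weights.*

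- *(Merging) Identify two twins. If one is a terminal, so is the new vertex.*
- *(Thevenin) Take a nonempty connected set of interior vertices with exactly two neighbours $a,b$ outside it. Replace the set and its incident edges by one edge $ab$, whose weight is the least power of those edges subject to $u_a-u_b=1$.*

*A network is* irreducible *if no reduction applies. A* core *of $\mathcal G$ is an irreducible network obtained from $\mathcal G$ by reductions.*

Both steps preserve the power and the potentials of the surviving vertices. For merging this is immediate. For the second step it is [6, Theorem 8], which follows from (1) for every $p>1$. Each step removes a vertex, so cores exist.

A set of interior vertices with only one outside neighbour consists of twins of that neighbour. Hence a network is irreducible if and only if it has no twins and

$$\text{every nonempty set of interior vertices has at least three neighbours outside it.}\tag{2}$$

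Some secondary results use sets which are first-order *definable* in $(\mathbb R,+,\cdot,<,\exp)$. The maps $w$ and $P_{\mathcal G}$ are definable jointly in $(p,A,t)$. By Wilkie's theorem [12], a definable subset of $\mathbb R$ is a finite union of points and intervals. Definable sets therefore have a dimension with the following properties [4]. Projection does not increase it. A family with base of dimension at most $d$ and fibres of dimension at most $d'$ has dimension at most $d+d'$. A definable subset of $\mathbb R^N$ has dimension less than $N$ exactly when its interior is empty, and it then has measure zero.

### 2.1 Previous work

For $p=2$, Curtis, Ingerman and Morrow [3] and Colin de Verdière, Gitler and Vertigan [2] classified networks drawn in a disc with the terminals on its boundary. There, equivalence is generated by elementary reductions and the star–triangle transformation, and the weights of a *known* graph can be recovered exactly when it is critical. With three terminals a critical graph has at most three edges. Johnson [7] showed that the same graphs are recoverable when each edge has an unknown nonlinear characteristic. The inverse problem for the continuum $p$-Laplacian was introduced by Salo and Zhong [10].

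For $p$-resistive networks, the series, parallel and Thevenin laws are given in [6]. Kalman and Krauthgamer [8] proved that, for $1<p<\infty$, a local star–triangle rule preserving $p$-resistances exists only when $p=2$. The recent preprint [5] concerns exact incompressibility and approximation lower bounds for three-terminal power-law networks. We have seen only part of it, and use nothing from it. Results of these kinds exclude certain simplifications. For irrational $p$ we determine all equivalences, and with them the smallest equivalent of every network.

Three ideas are borrowed. Ax's theorem [1] underlies Zilber's study of raising to irrational powers [13]. Lemma 11 is a form of the classical averaging formula of Jacobi and Kirchhoff; see [9] for its version for minors. The count of $2m+1$ experiments follows an argument of Sontag [11].

## 3 Independence of powers and currents

When $p=2$ and $|T|=3$, the edge powers, as functions of $t$, lie in a three-dimensional space however large the graph is. The next theorem says that for irrational $p$ there are no accidental relations of this kind.

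**Theorem 2** *Let $p$ be irrational, let $\mathcal G$ be a network and let $\Omega\subseteq\mathbb R^T$ be nonempty and open.*

1. *Two vertices whose potentials agree on $\Omega$ are twins.*
2. *If $\mathcal G$ is irreducible, the functions $|\nabla_ew|^p$, $e\in E$, are linearly independent on $\Omega$.*
3. *If $\mathcal G$ is irreducible, the currents $I(t)$, $t\in\Omega$, span the space of all flows.*

We prove this in Appendix A. By part 1 and definability, one interpolation at a random $t$ almost surely reveals exactly which vertices are twins.

## 4 Opening the black box

Theorem 2 concerns a single network. We use it to compare two networks by placing both inside a third.

### 4.1 Theory of equivalent networks

Let $\mathcal G$ and $\mathcal G'$ be irreducible networks with the same terminals. Glue them along $T$. This changes no potential, since the two interiors are optimised separately. Now merge all twins, and call the result the *overlay* $\mathcal K$.

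Neither network has twins of its own, so each is a subgraph of $\mathcal K$. The weights of $\mathcal K$ are $A_e+A'_e$, where an absent edge has weight zero. A nonempty set $X$ of interior vertices of $\mathcal K$ meets one of the two networks, say $\mathcal G$. By (2), $X\cap V$ has three neighbours in $V\setminus X$. Thus $\mathcal K$ satisfies (2) and is irreducible.

#### 4.1.1 Completeness of the reductions

The following is our main result.

**Theorem 3** *Let $p$ be irrational. Every network has a unique core up to isomorphism. For networks $\mathcal G,\mathcal G'$ with the same terminals, the following are equivalent.*

1. *$P_{\mathcal G}=P_{\mathcal G'}$ on some nonempty open subset of $\mathbb R^T$.*
2. *$P_{\mathcal G}=P_{\mathcal G'}$ everywhere.*
3. *The cores of $\mathcal G$ and $\mathcal G'$ are isomorphic.*

**Proof:** Reductions preserve power, so it suffices to show that irreducible networks satisfying 1 are isomorphic. In their overlay,

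$$P_{\mathcal G}(t)-P_{\mathcal G'}(t)=\sum_{e\in E_{\mathcal K}}(A_e-A'_e)\,|\nabla_ew(t)|^p .$$

The left side vanishes on an open set. By Theorem 2(2), $A_e=A'_e$ for every $e$. Hence $\mathcal G$ and $\mathcal G'$ are the same weighted subgraph of $\mathcal K$. ■

In particular, the core has the fewest vertices and the fewest edges of any network with the same power. We next check that cores are plentiful.

**Lemma 4** *Fix $p>1$ and a graph with terminals satisfying (2). Almost every choice of weights makes it irreducible.*

**Proof:** Fix $t$ with distinct coordinates. Fix also a partition of $V$ which separates the terminals and has a block of size at least two. Let $q$ be the number of blocks containing no terminal. We show that the weights for which these blocks are the level sets of $w(t)$ have measure zero.

Call an interior vertex *active* if it has a neighbour in another block. If a block contains inactive interior vertices, then (2), applied to them, shows that it contains at least three vertices which are active or terminal. In any other block, every vertex is active or terminal. There are therefore more than $q$ active vertices.

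For fixed $w$, Kirchhoff's equations at the active vertices are linear in $A$. They are also independent. Indeed, the coefficients of a vanishing combination, extended by zero to $T$, must agree across every edge joining two blocks, and Kirchhoff's law gives each active vertex a strictly descending path to $T$.

The possible $w$ form a set of dimension at most $q$, and each is compatible with a set of weights of dimension less than $|E|-q$. The weights in question thus have dimension less than $|E|$. ■

#### 4.1.2 The prediction at a single vertex

The *branch* of an interior vertex $v$ is its component in $\mathcal G-T$, together with the edges joining that component to $T$. The prediction $w_v$ depends only on the branch, and is unchanged if all its weights are scaled by a common factor. In an irreducible network nothing else is lost.

**Theorem 5** *Let $p$ be irrational, and let $v,v'$ be interior vertices of irreducible networks $\mathcal G,\mathcal G'$ with the same terminals. Suppose that $w_v=w'_{v'}$ on a nonempty open set. Then, after scaling the weights of $\mathcal G'$ by a constant, there is an isomorphism between the two branches which sends $v$ to $v'$.*

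**Proof:** By Theorem 2(1), $v$ and $v'$ are the same vertex of the overlay $\mathcal K$. Orient its edges away from $v$ and put $\theta_e:=A_e/(A_e+A'_e)$. If $I$ is the current in $\mathcal K$, Kirchhoff's law for $\mathcal G$ at $v$ reads $\sum_{e\ni v}\theta_eI_e(t)=0$. By Theorem 2(3),

$$\sum_{e\ni v}\theta_ef_e=0\quad\text{for every flow $f$ on }\mathcal K.\tag{3}$$

Let $a,b$ be neighbours of $v$. By (2), each is joined to $T$ by a path avoiding $v$. Send one unit from $T$ to $a$, then through $v$ to $b$, and then back to $T$. Applied to this flow, (3) gives $\theta_{va}=\theta_{vb}$.

Thus $\theta$ is constant on the edges at $v$. The constant lies in $(0,1)$, because $v$ has an edge in each network. Every edge at $v$ therefore belongs to both networks, with a common ratio of weights. The same argument now applies at each interior neighbour of $v$, and so throughout the branch. ■

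By comparison, when $p=2$ and $|T|=3$ the function $w_v$ is described by two numbers.

#### 4.1.3 Finitely many measurements

**Corollary 6** *Fix an irrational $p$, a terminal set $T$ and an integer $m$. For almost every $(t^1,\dots,t^{2m+1})$, the values $P_{\mathcal G}(t^1),\dots,P_{\mathcal G}(t^{2m+1})$ distinguish all non-isomorphic irreducible networks with at most $m$ edges.*

**Proof:** Pairs of such networks form finitely many definable families, each of dimension at most $2m$. By Theorem 3, the powers of a non-isomorphic pair agree on a set of dimension at most $|T|-1$. The tuples which fail for some pair therefore form a set of dimension at most

$$2m+(2m+1)(|T|-1)<(2m+1)|T|.\qquad ■$$

### 4.2 Rational exponents

#### 4.2.1 Exceptions are rare

**Corollary 7** *For each $n$ there is a finite set $Q_n$ of rationals such that, for every $p\in(1,\infty)\setminus Q_n$, the conclusions of Theorems 3 and 5 hold for all networks with at most $n$ vertices.*

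**Proof:** A failure is witnessed by two irreducible networks with at most $n$ vertices and a ball in $\mathbb R^T$. The set of exponents admitting a witness is therefore definable. It contains no irrational number, hence no interval, and so it is finite. ■

#### 4.2.2 Exceptions exist

The star–triangle transformation makes $p=2$ exceptional. It is not the only exception.

**Theorem 8** *For $p=3$, and also for $p=3/2$, there are non-isomorphic irreducible networks with three terminals whose powers agree on a nonempty open set.*

The proof consists of two constructions. Throughout, $\{i,j,l\}=T=\{1,2,3\}$.

**Stacked triangle ($p=3$)**

Take a hub $v_0$ adjacent to all three terminals, and three further vertices $v_l$, each adjacent to $v_0$, $i$ and $j$. This graph satisfies (2). We construct a family of weights whose potentials all lie in one small space of functions.

By (1) we may take $t_3=0$. We work near $t^0=(8,9,0)$. Put

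$$o:=t_1+t_2-\sqrt{2t_1t_2},\qquad h_i:=t_i-o,\qquad \sigma:=(1,1,-1).$$

Then $h(t^0)=(3,4,-5)$, and $\sum_i\sigma_ih_i^2=0$ identically. The $h_i$ form a basis of $L:=\operatorname{span}(t_1,t_2,\sqrt{t_1t_2})$. Give $L$ the bilinear form in which they are orthogonal and $\langle h_i,h_i\rangle=\sigma_i$. By a change of basis, any basis $a=(a_1,a_2,a_3)^\top$ of $L$ with Gram matrix $\Gamma$ satisfies

$$a(t)^\top\Gamma^{-1}a(t)=0\quad\text{for all }t\text{ near }t^0.\tag{4}$$

Let $\gamma$ range over a small ball about $(-\frac12,-\frac12,\frac32)$, and let $\epsilon>0$ be small. Define

$$g:=-\epsilon^2\sum_i\gamma_i\sigma_ih_i,\qquad a_i:=h_i-g,\qquad d_l:=\sqrt{\sigma_l(\gamma_i+\gamma_j)} .$$

Each $d_l$ is close to $1$. The Gram matrix of the $a_i$ has entries $\Gamma_{ii}=\sigma_i+O(\epsilon^2)$ and $\Gamma_{ij}=\epsilon^2(\gamma_i+\gamma_j)+O(\epsilon^4)$.

We seek $z_l=-\epsilon\rho\,a_l+\epsilon^2(\rho'a_i+\rho''a_j)$ with

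$$\langle z_l,z_l\rangle=\langle z_l,a_i\rangle=\langle z_l,a_j\rangle=\Gamma_{ij}.\tag{5}$$

After division by $\epsilon^2$ these equations are polynomial, and at $\epsilon=0$ they read $\sigma_l\rho^2=\sigma_i\rho'=\sigma_j\rho''=\sigma_ld_l^2$. The implicit function theorem gives a solution, smooth in $(\epsilon,\gamma)$, with

$$(\rho,\rho',\rho'')=(d_l,\ \sigma_i\sigma_ld_l^2,\ \sigma_j\sigma_ld_l^2)+O(\epsilon).$$

Assign the potential $o+g$ to $v_0$ and the potential $o+g+z_l$ to $v_l$. The seven potentials are distinct near $t^0$. We now choose weights so that Kirchhoff's law holds.

At $v_l$, the differences to the three neighbours are $-z_l$, $a_i-z_l$ and $a_j-z_l$. By (5) they are orthogonal. Their values near $t^0$ have signs $\sigma_l,\sigma_i,\sigma_j$, and so do their squared lengths. By (4), Kirchhoff's law holds at $v_l$ if the three weights are inversely proportional to the absolute squared lengths. This leaves free the weight $B_l$ of the edge $v_0v_l$.

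Let $C_i$ be the weight joining $v_0$ to terminal $i$. By (4), Kirchhoff's law holds at $v_0$ if

$$\sum_i\sigma_iC_ia_i^2-\sum_l\sigma_lB_lz_l^2=a^\top\Gamma^{-1}a$$

as quadratic forms in $a$. We have $(\Gamma^{-1})_{ij}=-\epsilon^2\sigma_i\sigma_j(\gamma_i+\gamma_j)+O(\epsilon^4)$. Put $b_i:=\epsilon\sigma_id_i^3B_i$, and divide the $(i,j)$ entry of the identity by $\epsilon^2\sigma_i\sigma_j$. The three off-diagonal equations become an $O(\epsilon)$ perturbation of the nonsingular linear system

$$b_i+b_j=-(\gamma_i+\gamma_j).$$

Hence $\epsilon B_i=-\sigma_i\gamma_i/d_i^3+O(\epsilon)>0$. The diagonal equations then give $C_i=1+O(\epsilon)>0$.

Fix a small $\epsilon$. Scale all these weights by a common factor near $1$, and add the three edges between terminals with arbitrary small positive weights. Together with $\gamma$, this gives a continuous family of irreducible networks with seven parameters. Different parameters give non-isomorphic networks, since the potential of the hub determines $\gamma$ and the weights then determine the rest.

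On a common neighbourhood of $t^0$, each power is a form of degree six in $\sqrt{t_1},\sqrt{t_2}$. Its derivatives in $t_1$ and $t_2$ are three times the net currents at those terminals, and these are forms of degree four. The monomials $t_1^{1/2}t_2^{5/2}$ and $t_1^{5/2}t_2^{1/2}$ therefore cannot occur, so all the powers lie in a space of dimension five. No continuous map from an open subset of $\mathbb R^7$ to $\mathbb R^5$ is injective. Thus two of the networks have the same power near $t^0$.

**Hexagon with ears ($p=3/2$)**

Draw these two networks in a disc with the terminals on its boundary, and pass to their planar duals. The three regions outside the terminal triangle become the new terminals. The edge dual to $e$ receives weight $A_e^{-1/2}$. The dual graph is a hexagon with a triangular ear on every second side and a pendant terminal at the tip of each ear. Each interior vertex has paths to the three terminals which meet only at that vertex, so (2) holds.

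By Kirchhoff's law, the primal currents are the differences of a potential on the dual vertices. The relation $y=A|z|z$ is equivalent to $z=A^{-1/2}|y|^{1/2}\operatorname{sgn}y$. So for $p=3/2$ the currents of this dual potential are the primal voltages. These sum to zero around each face, and the dual potential is therefore the interpolant of its terminal values. Its power equals the primal power, edge by edge.

The differences between the dual terminal values are the net currents at the primal terminals. These agree for our two networks. As $t$ varies they fill an open subset of the plane of vectors with sum zero, because their Jacobian is the response matrix of a connected linear network and has rank two. The two dual powers thus agree on an open set.

It remains to exclude twins. At $t^0$, the three faces around $v_l$ have distinct potentials, which lie within $O(\epsilon)$ of one another. The three groups of faces are separated by the currents from the terminals to the hub, whose magnitudes are close to $9$, $16$ and $25$. If the terminal triangle was given sufficiently small weights, each dual terminal has a potential very close to, but different from, that of its neighbour. All twelve potentials are then distinct, so both duals are irreducible.

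Finally, the only automorphism of the dual graph fixing the terminals is the identity. The two duals have different weights, so they are not isomorphic. ■

## 5 Discussion

For irrational $p$, the black-box laws of [6] become complete once the merging of twins is added. Whatever survives these reductions can be identified from as few as three terminals. A single vertex's predictions identify its whole branch, so an interpolation service which accepts real labels and returns exact real predictions in principle discloses that part of its reduced graph.

These are uniqueness results. We have given neither a stability estimate nor an efficient reconstruction algorithm. We have also not determined all exceptional rational exponents. Moreover, the examples of Theorem 8 are only shown to agree on an open set. It remains open whether equality of powers at *all* terminal potentials forces isomorphic cores for every rational $p\ne2$.

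## A Independence analysis (Theorem 2)

In A.1 we group together edges whose voltages are proportional. In A.2 we show that these classes behave independently, and in A.3 that each class is a two-terminal unit. The theorem is deduced in A.4. Throughout, $\alpha:=p-1$ is irrational and $k:=|T|-1$.

### A.1 Classes of edges

Until A.4 we assume that $\Omega$ is an open ball on which $\mathcal G$ is *separated*, meaning that the coordinates of $w(t)$ are distinct for every $t\in\Omega$. Orient the edges so that $\nabla_ew>0$. Kirchhoff's equations are then analytic, and their Jacobian in the interior potentials is a nonsingular Dirichlet Laplacian. So $w$ is analytic on $\Omega$.

Put two edges in the same *class* if the ratio of their voltages is constant on $\Omega$, and let the classes be $S_1,\dots,S_r$. For $e\in S_i$ write

$$\nabla_ew=\lambda_ex_i,\qquad I_e=\mu_ey_i,\qquad y_i=C_ix_i^{\alpha}.$$

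Here $x_i,y_i$ are positive functions, and $\lambda_e,\mu_e,C_i$ are positive constants normalised so that $\sum_{e\in S_i}\lambda_e\mu_e=1$. Thus $x_iy_i$ is the power of the class. No ratio $x_i/x_j$ with $i\neq j$ is constant, and by (1) no $x_i$ is constant.

Let $U$ be the space of $u\in\mathbb R^V$ for which there is a vector $\xi(u)\in\mathbb R^r$ with $\nabla_eu=\lambda_e\xi_i(u)$ whenever $e\in S_i$. Let $U_0$ be the subspace vanishing on $T$, and put $X_0:=\xi(U_0)$. Since $U$ contains $w(t)$ for every $t\in\Omega$, restriction maps $U$ onto $\mathbb R^T$. The kernel of $\xi$ consists of the constants, so

$$\dim\xi(U)=\dim X_0+k.\tag{6}$$

Let $Y$ be the space of $\eta\in\mathbb R^r$ for which the values $\mu_e\eta_i$, $e\in S_i$, form a flow. Write $J_a(\eta)$ for the net outflow of this flow at terminal $a$. Summation by parts gives

$$\sum_i\eta_i\sum_{e\in S_i}\mu_e\nabla_eg=\sum_{a\in T}J_a(\eta)\,g_a\qquad(\eta\in Y,\ g\in\mathbb R^V).\tag{7}$$

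For $g\in U$ the inner sum equals $\xi_i(g)$. Hence $Y\subseteq X_0^\perp$. Note also that $y(t)\in Y$ for all $t\in\Omega$.

### A.2 Derivations and irrationality

We use Ax's theorem in the following form.

**Theorem 9** (Ax [1, Theorem 3]) *Let $f_1,\dots,f_d$ be analytic functions on a connected open subset of $\mathbb R^k$ which are linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_d,e^{f_1},\dots,e^{f_d})\ \ge\ d+\operatorname{rank}(\partial f_j/\partial t_a).$$

**Lemma 10** *We have $Y=X_0^\perp$. As $t$ ranges over $\Omega$, the vectors $w(t)$ span $U$ and the vectors $y(t)$ span $Y$. The functions $x_1y_1,\dots,x_ry_r$ are linearly independent.*

**Proof:** By (1) we may ground one terminal and regard $t$ as ranging over a convex open subset of $\mathbb R^k$. Let $F:=\mathbb C(x,y)$, a subfield of the field of quotients of analytic functions on this set. It contains every $w_v$. The $\mathbb C$-linear derivations $F\to F$ form an $F$-vector space $\mathcal D$ of dimension $\operatorname{trdeg}_{\mathbb C}F$. Products and quotients of vectors below are taken coordinatewise.

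*Linearisation.* Put $c_i:=y_i/x_i$. Let $H$ be the matrix of harmonic extension in the linear network with conductance $(\mu_e/\lambda_e)c_i$ on each $e\in S_i$. Its entries lie in $\mathbb C(c)$. Applying a derivation $\delta$ to Kirchhoff's law shows that, for any constant $\beta\neq0$,

$$\delta y=\beta c\,\delta x\quad\Longrightarrow\quad\delta w=H\,\delta t.\tag{8}$$

In particular, for fixed $\beta$ such a derivation is determined by $\delta t$. Ordinary partial derivatives satisfy the hypothesis of (8) with $\beta=\alpha$. They therefore map $F$ into itself and belong to $\mathcal D$.

*Counting derivations.* From the functions $\log x_i,\log y_i$ choose a maximal family $f=(f_1,\dots,f_d)$ which is linearly independent over $\mathbb Q$ modulo constants. There are rational matrices $M,N$ such that, up to additive constants,

$$\log x=Mf,\qquad\log y=Nf.$$

Let $\rho:=\operatorname{rank}(N-\alpha M)$. The vector $(N-\alpha M)f$ is constant, so $\mathbb C(f)$ has transcendence degree at most $d-\rho$. The Jacobian of $f$ has rank $k$, because $t$ is a linear function of $x$. Each $e^{f_j}$ lies in $F$, so Theorem 9 gives

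$$\dim\mathcal D\ge k+\rho.\tag{9}$$

*A second exponent.* The minors of order $\rho+1$ of $N-\beta M$ are polynomials in $\beta$ with rational coefficients, and they vanish at $\alpha$. They therefore vanish at some $\beta\in\mathbb C\setminus\{0,\alpha\}$. If $\alpha$ is algebraic, take another root of its minimal polynomial. If it is transcendental, the minors vanish identically. Fix such a $\beta$.

Clearing denominators in $M,N$ and exponentiating gives multiplicative identities in $F$. Differentiating these, we find that every $\delta\in\mathcal D$ satisfies

$$\frac{\delta y}{y}-\beta\frac{\delta x}{x}=(N-\beta M)\frac{\delta(e^f)}{e^f}.$$

As a linear function of $\delta$ this has rank at most $\rho$. By (9), its kernel has dimension at least $k$. By (8), the map $\delta\mapsto\delta t$ is injective on the kernel, and hence maps it onto $F^k$.

*A derivation fixing the conductances.* Choose a derivative $\partial$ in a constant direction such that the functions $\zeta_i:=\partial x_i/x_i$ are distinct and nonzero in $F$. Only finitely many proper subspaces of directions must be avoided. Take $\delta'$ in the kernel above with $\delta't=\partial t$. By (8),

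$$\delta'x=\partial x,\qquad\delta'y=\beta c\,\partial x,\qquad\partial y=\alpha c\,\partial x.$$

Since $\beta\ne\alpha$, some affine combination $\delta$ of $\partial$ and $\delta'$ satisfies $\delta x=\partial x$ and $\delta y=c\,\partial x$. Then $\delta c=0$. By (8) each $\partial x_i$ lies in $\mathbb C(c)$, so $\delta(\partial x_i)=0$ and

$$\delta\zeta_i=-\zeta_i^2.$$

Suppose that $\sum_in_i\zeta_i=0$ with $n_i\in\mathbb C$. Applying $\delta$ repeatedly gives $\sum_in_i\zeta_i^j=0$ for all $j\ge1$, and Vandermonde's determinant gives $n=0$. Thus the $\log x_i$ are linearly independent over $\mathbb C$ modulo constants. As $\alpha$ is irrational, all $2r$ functions $\log x_i,\log y_i$ are independent over $\mathbb Q$ modulo constants. So $d=2r$ and $\rho=r$, and (9) becomes

$$\operatorname{trdeg}_{\mathbb C}F\ge k+r.\tag{10}$$

*Conclusions.* Let $X'\subseteq\xi(U)$ and $Y'\subseteq Y\subseteq X_0^\perp$ be the spans of the values of $x$ and $y$. By (10) and (6),

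$$k+r\le\dim X'+\dim Y'\le(\dim X_0+k)+(r-\dim X_0).$$

Hence $X'=\xi(U)$ and $Y'=Y=X_0^\perp$. On the original ball $\Omega$ the span of the $w(t)$ contains the constants, by (1), and so equals $U$.

Finally, the derivations with $\delta t=0$ form a space of dimension at least $r$. On this space the map $\delta\mapsto(\delta(x_iy_i))_i$ is injective, by (8) with $\beta=-1$. It is therefore onto $F^r$, which rules out any linear relation among the $x_iy_i$. ■

### A.3 Classes are two-terminal units

Call $B\subseteq\{1,\dots,r\}$ a *basis* if $u\mapsto(\xi_j(u))_{j\in B}$ is an isomorphism from $U_0$ to $\mathbb R^B$. For $s\in\mathbb R^T$, let $H_Bs$ be the unique $u\in U$ with $u|_T=s$ and $\xi_j(u)=0$ for all $j\in B$. We write $\partial_s$ for differentiation in the direction $s$.

**Lemma 11** *For each $t\in\Omega$ there is a probability distribution $\pi$ on the bases such that, for all linear functionals $\phi_1,\dots,\phi_q$ on $U$ and all $s_1,\dots,s_q\in\mathbb R^T$,*

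$$\det\big[\phi_j(\partial_{s_l}w(t))\big]=\sum_B\pi_B\det\big[\phi_j(H_Bs_l)\big].$$

**Proof:** Let $C:=\operatorname{diag}(y_i(t)/x_i(t))$. The vector $\partial_sw$ lies in $U$, extends $s$, and satisfies $\alpha C\xi(\partial_sw)=\partial_sy\in X_0^\perp$.

Fix a vector space basis of $U_0$, and let the columns of $X$ and $\Phi$ be its images under $\xi$ and $\phi$. Fix extensions of the $s_l$ in $U$, and let the columns of $R$ and $\Psi$ be their images under $\xi$ and $\phi$. The matrix on the left of the claimed identity is then $\Psi-\Phi(X^\top CX)^{-1}X^\top CR$. The matrix belonging to $B$ is $\Psi-\Phi X_B^{-1}R_B$, where the subscript selects rows.

Expanding multilinearly in the upper rows gives

$$\det\begin{pmatrix}X^\top CX&X^\top CR\\ \Phi&\Psi\end{pmatrix}=\sum_B\Big(\prod_{j\in B}C_{jj}\Big)\det X_B\,\det\begin{pmatrix}X_B&R_B\\ \Phi&\Psi\end{pmatrix}.$$

Taking Schur complements proves the identity with $\pi_B=(\det X_B)^2\prod_{j\in B}C_{jj}/\det(X^\top CX)$. These numbers sum to one by the Cauchy–Binet formula. ■

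Let $V_i$ be the set of endpoints of the edges in $S_i$. Let $v_i^+$ and $v_i^-$ be its vertices of highest and lowest potential.

**Lemma 12** *Every vertex of $V_i\setminus\{v_i^+,v_i^-\}$ is interior, and all its edges belong to $S_i$.*

**Proof:** Fix $i$, and call a basis $B$ *live* if $\xi_i\circ H_B\neq0$. Since $x_i$ is not constant, Lemma 11 with $q=1$ shows that a live basis exists.

*The effect of a live basis.* Let $B$ be live, so that $i\notin B$. On $U_0$ the functional $\xi_i$ is a combination of the $\xi_j$ with $j\in B$. Hence there is $\eta\in X_0^\perp$ supported on $B\cup\{i\}$ with $\eta_i=1$. By Lemma 10, $\eta\in Y$. Put $J:=J(\eta)$.

Let $u=H_Bs$ and let $\chi:\mathbb R\to\mathbb R$ be any function. The labelling $\chi(u)$ is constant across the edges of the classes in $B$, so (7) gives

$$\sum_{e\in S_i}\mu_e\nabla_e\chi(u)=\sum_{a\in T}J_a\,\chi(s_a).\tag{11}$$

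Taking $\chi$ to be the identity gives $\xi_i(u)=J\cdot s$, so $J\ne0$. If $J\cdot s=0$, the left side of (11) vanishes for every $\chi$, and so two coordinates of $s$ coincide. The hyperplane $J^\perp$ is thus covered by the hyperplanes $\{s_a=s_b\}$ and must equal one of them. Consequently

$$\xi_i(u)=J\cdot s=\kappa(s_a-s_b)$$

for some terminals $a,b$ and some $\kappa>0$.

If $s_a>s_b$, then $u$ decreases strictly along every edge of $S_i$. Take $\chi$ continuous, constant on $[s_b,s_a]$ and strictly increasing elsewhere. The right side of (11) is zero and each term on the left is nonnegative. It follows that $u(V_i)\subseteq[s_b,s_a]$. By continuity, $H_Bs$ is constant on $V_i$ whenever $\xi_i(H_Bs)=0$.

*The potentials on $V_i$ are collinear.* Take $v,v'\in V_i$ and let $\phi(u):=u_v-u_{v'}$. We have shown that $\phi\circ H_B$ and $\xi_i\circ H_B$ are linearly dependent when $B$ is live. The same is trivially true for every other basis. By Lemma 11 with $q=2$, the gradients of $w_v-w_{v'}$ and $x_i$ are parallel throughout $\Omega$. Both functions are homogeneous of degree one and $x_i>0$, so Euler's identity shows that their ratio has zero gradient.

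The $w(t)$ span $U$. Hence there are distinct constants $\theta_v\in[0,1]$, $v\in V_i$, and a constant $\kappa_i>0$ such that every $u\in U$ satisfies

$$u_v=\theta_vu_{v_i^+}+(1-\theta_v)u_{v_i^-},\qquad\xi_i(u)=\kappa_i(u_{v_i^+}-u_{v_i^-}).\tag{12}$$

*Current enters and leaves only at the ends.* Take a live basis and $s$ with $s_a>s_b$. By (12), $u=H_Bs$ is injective on $V_i$. Taking $\chi$ in (11) to be the indicator of a single value shows that $(\mu_e)_{e\in S_i}$ has nonzero net outflow at no more than two vertices. Its net outflow is certainly nonzero at $v_i^+$ and $v_i^-$. Therefore

$$\sum_{e\in S_i}\mu_e\nabla_eg=\kappa_i(g_{v_i^+}-g_{v_i^-})\qquad(g\in\mathbb R^V),\tag{13}$$

where the constant is found by putting $g=w(t)$.

*The ends are independent.* Let $W$ consist of the terminals and the ends $v_j^\pm$ of all the classes. Let $g\in\mathbb R^V$ vanish on $T$. By (7) and (13), the vector $\big(\kappa_j(g_{v_j^+}-g_{v_j^-})\big)_j$ lies in $Y^\perp=X_0$. So there is $u\in U_0$ such that $u-g$ takes equal values at the two ends of every class.

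By (13) and Kirchhoff's law, each interior vertex of $W$ is the upper end of some class. Passing repeatedly from upper to lower ends, we must reach a terminal. Hence $u=g$ on $W$. As $U$ also restricts onto $\mathbb R^T$, it restricts onto $\mathbb R^W$. Since the $w(t)$ span $U$, the functions $w_v$, $v\in W$, are linearly independent.

Now let $v\in V_i\setminus\{v_i^+,v_i^-\}$. By (12), $w_v$ is a combination of two of these independent functions, with both coefficients nonzero. Thus $v\notin W$, and in particular $v$ is interior. If also $v\in V_j$, then uniqueness of the combination shows that $S_i$ and $S_j$ have the same ends. By (12) the ratio $x_i/x_j$ is then constant, so $j=i$. ■

### A.4 Proof of Theorem 2

Let $\mathcal G$ and $\Omega$ now be arbitrary. Treating the finitely many pairs of vertices in turn, we may shrink $\Omega$ to a ball on which each difference $w_v-w_{v'}$ vanishes either identically or nowhere. Form a network $\mathcal H$ by identifying the vertices whose potentials agree on this ball. For $t\in\Omega$, its interpolant $\hat w(t)$ pulls back to $w(t)$. Thus $\mathcal H$ is separated on $\Omega$, and we use the notation of A.1 for $\mathcal H$.

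Let $t\in\mathbb R^T$ be arbitrary. By Lemma 12, the restriction of $\hat w(t)$ to $V_i$ is the unique minimiser of the power of $S_i$ given its values at $v_i^\pm$. By (1), this minimiser is an affine image of the one obtained at any point of $\Omega$. Hence $\hat w(t)\in U$. Its current on $e\in S_i$ is $\mu_e\eta_i(t)$, where

$$\eta_i(t):=C_i\,|\xi_i(\hat w(t))|^{\alpha}\operatorname{sgn}\xi_i(\hat w(t)).$$

Kirchhoff's law in $\mathcal H$ gives $\eta(t)\in Y$.

Pull $\hat w(t)$ back to $\mathcal G$. A collapsed edge carries no current, and every other edge carries a fixed fraction of the current of its image. The net outflow at an interior vertex of $\mathcal G$ is therefore a fixed linear function of $\eta(t)$. This function vanishes at $y(t)$ for all $t\in\Omega$, so by Lemma 10 it vanishes on $Y$. The pull-back thus obeys Kirchhoff's law for every $t$, and equals $w(t)$. The vertices we identified are therefore twins, which proves part 1.

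If $\mathcal G$ is irreducible, it follows that $\mathcal H=\mathcal G$. By Lemma 12 and (2), each set $V_i\setminus\{v_i^+,v_i^-\}$ is empty. The graph is simple, so every class is a single edge. The functions $x_iy_i$ are then the edge powers, and $Y$ is the space of all flows up to a rescaling of coordinates. Parts 2 and 3 now follow from Lemma 10. ■
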